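# The price of depth in Hamiltonian echo learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent Hamiltonian Echo Learning (RHEL) trains a lossless recurrent unit by running it backward. On a single unit, one momentum flip is the only non-Hamiltonian step required, however long the sequence. On a stack of units, RHEL also records and replays the signals between layers. We ask whether this overhead can be removed. We consider *all* machines that combine black-box calls to the units with arbitrary symplectic control. The *cost* $g$ of a machine counts its oscillators and its non-Hamiltonian scalar operations. Its *weight* $W$ counts its passes, each multiplied by its energy scale. For $N$ layers of sufficient width $n$ and $K$ time steps, we prove that finding even the sign of a gradient requires

$$g\;\ge\;\frac{NKn}{W^{1/(2N-2)}\,\mathrm{polylog}(2W)},$$

provided the states fed to the units have bounded sensitivity to the instance. Hence RHEL chaining has optimal cost, up to a constant, among such machines with a constant number of passes. Conversely, a single *graded echo* through the whole stack has a cost independent of $K$. On our hard instances it needs weight $K^{2N-2+o(1)}$ at any fixed depth, and this exponent is optimal.

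## 1 Introduction

Analog hardware is attractive for sequence modelling because a nearly lossless device can carry out a long recurrence by itself. For this advantage to survive training, a learning procedure should: i) run the device only a few times, and ii) rarely step outside its physics to store, reset or overwrite a signal.

Hamiltonian Echo Backpropagation (HEB) [1] and its extension to sequences, RHEL [2], meet both demands on a single Hamiltonian Recurrent Unit (HRU). The unit runs forward, its momenta are flipped, and it retraces its path under a weak nudge. No hidden trajectory is stored.

Depth changes this picture. Pourcel and Ernoult [2] train stacks of HRUs, called Hamiltonian State Space Models (HSSMs), by *chaining* echoes layer by layer. Each layer then needs the full trajectory of the layer below and the full error signal of the layer above. They observe that this puts the memory advantage in doubt, and leave its recovery to future work. Dauphin and Pourcel [3] train a single layer in constant memory and also leave deep networks open.

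The physical difficulty is that a stack is one-way. A layer pushes on the next one without being pushed back, so the reaction force must go somewhere. Several remedies are conceivable: i) regenerate the lower layers instead of storing them [4]; ii) cancel the reaction with a second run, as in back-action evasion [5]; iii) uncompute it, as in reversible computing [6]; iv) make the lower layers too heavy to feel it [7]. We define a model of computation in which all four can be attempted, and prove the following:

- On **every** stack, a scheme whose runs follow the true trajectory as the nudge vanishes has cost at least half the sum, over all layers and time steps, of the ranks of the couplings (Theorem 3.1). Extra passes do not help.
- If masses decrease geometrically with depth, **one** echo through the whole stack suffices, with nothing stored between layers (Theorem 3.2).
- Our main result is the trade-off displayed in the abstract, for machines that may run the units **anywhere** in state space (Theorem 3.3). Chaining matches it at one end. The graded echo matches its exponent at the other.

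## 2 Problem statement

### 2.1 Notations & model description

**Notations.** We write $|\cdot|$ for the Euclidean norm, $D$ for a derivative, and $\nabla_1,\nabla_2$ for gradients in the first and second argument. Logarithms are in base 2. The absolute constants $c,C>0$ may change between lines. For vector-valued $F,F'$, we set $dF\wedge dF'=\sum_i dF_i\wedge dF'_i$.

**Stacks.** A *site* is a pair $(\ell,k)$ with $1\le\ell\le N$ and $1\le k\le K$. An *instance* gives each site a smooth potential $V_k^\ell(q,u,\theta)$, where $q,u\in\mathbb R^n$ and $\theta\in\mathbb R^P$. The first layer has no argument $u$. Starting from $q_0^\ell=q_1^\ell=0$, the trajectory obeys

$$E_k^\ell:=q_{k+1}^\ell-2q_k^\ell+q_{k-1}^\ell+\nabla_1V_k^\ell(q_k^\ell,q_k^{\ell-1},\theta)=0.\tag{1}$$

This is a leapfrog HSSM [2] with unit step and unit masses, written in the half-step positions at which forces are evaluated. The input sequence is absorbed in the dependence on $k$ and may reach every layer. The goal is to compute $d_\theta L$ for a known smooth loss $L=\sum_kL_k(q_{k+1}^1,\dots,q_{k+1}^N)$.

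**Regularity.** Collect the unknowns $q_{k+1}^\ell$ in a vector $\mathbf q$, with norm $\|\mathbf q\|=\max|q_{k+1}^\ell|$. The linearization $A=D_{\mathbf q}E$ along the trajectory is invertible, since it is triangular in time with unit diagonal. For $\beta,\kappa\ge1$, an instance is *$(\beta,\kappa)$-regular* if $\|A^{-1}\|\le\kappa$ and all derivatives of orders 1 to 3 of its potentials have operator norm at most $\beta$. Free particles have $\kappa\le K^2$.

### 2.2 Learning with Hamiltonian machines

**Problem formulation.** A *machine* has $M$ oscillators, each with one position and one momentum. It starts from a fixed state and applies a fixed finite list of operations of three kinds.

- A **control** is any smooth symplectic map of $\mathbb R^{2M}$.
- A **call** names a site, a weight $w\ge1$, and oscillators whose positions form an argument $y=(q,u,\theta')$. It subtracts $w\nabla V_k^\ell(y)$ from their momenta.
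- An **intervention** replaces one of the $2M$ coordinates by any smooth function of the whole state. Flipping a momentum, erasing a coordinate and copying a measured value are examples.

The output is any function of the final state. The machine may depend on $L$ and $\theta$, but sees the instance only through calls. Sites may be called in any order, so replaying the external input is free.

**Resources.** The **cost** $g$ is $M$ plus the number of interventions. We add the two because a machine can either keep an unwanted signal or erase it. Oscillators of a bath count toward $M$.

The **weight** $W$ is the largest total weight of the calls to one site. A call of integer weight $w$ equals $w$ calls of weight 1. It also describes hardware whose masses and potentials are scaled by $w$, which follows the same trajectory with $w$ times the energy.

For a family of instances with parameter $x$, the **gain** $G$ is the largest operator norm of the derivative in $x$ of the arguments $(q,u)$ of a call. In our hard families, the true trajectory has gain 1. The gain places no constraint on the internal registers of the machine.

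**Algorithmic baseline.** RHEL chaining calls each site three times, and its output tends to $d_\theta L$ as the nudge $\epsilon$ tends to zero [2, Theorem 3.3]. Loading the arguments of a call and storing its forces takes $O(n)$ interventions. The momenta of three copies of $\theta$ accumulate the parameter forces. Chaining is therefore a machine with $W=3$ and $g=O(NKn+P)$.

## 3 The cost of learning a stack

### 3.1 A conservation law & schemes that follow the trajectory

Suppose that the instance depends on a parameter $x$, and that call $i$ has weight $w_i$, potential $V_i$ and argument $y_i(x)$. Define the 1-form

$$\alpha=\sum_i w_i\,(\partial_xV_i)(y_i(x);x)\cdot dx,\tag{2}$$

where $\partial_x$ acts only on the explicit dependence of the potential. Conservation of the symplectic form gives (Lemma A.1)

$$\operatorname{rank}d\alpha\le2g.\tag{3}$$

All weights in Eq. (2) are positive. An echo therefore *adds* to the contribution of the forward pass, although it undoes its motion.

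> **Theorem 3.1 (Informal).** Fix any stack. Consider a scheme with a fixed list of calls that covers all sites. Suppose that as $\epsilon\to0$ its runs reproduce the true trajectory and its linear response to external forces. Then
> $$g\ge\frac12\sum_{\ell=2}^N\sum_{k=2}^K\operatorname{rank}\nabla_{12}^2V_k^\ell(q_k^\ell,q_k^{\ell-1},\theta).$$

**Example.** In both blocks of [2], the lower layer enters through $BF(u)$, where $F$ is a feedforward map. In both, $\nabla_{12}^2V$ has the rank of $B\,DF$. The longest task in [2] uses two blocks of state dimension 16 and $K=49{,}920$. At full rank, the bound is about $4\times10^5$.

### 3.2 Learning a stack *via* one graded echo

Give layer $\ell$ the mass $w_\ell=\rho^{N-\ell}$, and let all layers move in the common potential $U_k=\sum_\ell w_\ell V_k^\ell(q^\ell,q^{\ell-1},\theta)$. The stack is now a single HRU, in which reaction forces are suppressed by $1/\rho$. Lanthaler, Rusch and Mishra [7] used such a mass ordering for inference. We combine it with the parameter momenta of HEB [1].

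**Algorithm 1: Graded echo**

1. Start with all $q^\ell$ and all momenta $\pi^\ell,\pi_\theta$ equal to zero.
2. For $k=1,\dots,K$: kick $\pi\leftarrow\pi-\nabla U_k$, then drift $q^\ell\leftarrow q^\ell+\pi^\ell/w_\ell$.
3. Flip all momenta, including $\pi_\theta$.
4. For $k=K,\dots,1$: nudge $\pi\leftarrow\pi-\epsilon\nabla L_k$, drift, then kick with $U_k$.
5. Return $-\pi_\theta/\epsilon$.

> **Theorem 3.2 (Informal).** The graded echo has cost $2(Nn+P)$ and weight $2\rho^{N-1}$. On a $(\beta,\kappa)$-regular instance with a normalized loss and $\rho\ge12\beta^2\kappa^2$, its error as $\epsilon\to0$ is at most $24\beta^3\kappa^3/\rho$.

Thus polynomially conditioned stacks can be trained at a cost independent of $K$, with weight $K^{O(N)}$.

### 3.3 Extension to arbitrary machines

Theorem 3.1 leaves room for better algorithms. The graded echo evades it by leaving the trajectory slightly, and other machines could leave it altogether. In the linear block of [2], for example, a call at $(-q,u)$ cancels the reaction on $u$ of a call at $(q,u)$. Our main result covers such strategies.

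> **Theorem 3.3 (Informal).** Let $N\ge2$, $W,G\ge1$ and $\Lambda=W^{1/(2N-2)}\log^8(2W)$. Assume $K\ge C\Lambda$ and $n\ge CG^2\log^2(2W)$. There is a family of $(C,K^2)$-regular instances with $P=1$ on which the following holds. Any machine of weight at most $W$ and gain at most $G$ that finds the sign of every nonzero gradient has cost
> $$g\ge\frac{NKn}{CG^2\Lambda}.$$
> The same holds for randomized machines that succeed with probability $2/3$.

*Proof sketch.* One layer moves slowly, over about $T$ steps, to a random point $z$. The next layer responds only when its input is near $z$, and it loads this input with a random potential $\Gamma$. Let $m_+$ and $m_-$ be the weights that the machine places on the responsive regions of the upper and lower layer.

We average the trace of the $(z,\Gamma)$ block of $d\alpha$ and integrate by parts, which removes every derivative of the unknown machine. In high dimension, a call to the upper layer then contributes an essentially nonnegative amount *wherever it is made*. Up to logarithms, these calls contribute $nm_+$, while calls to the lower layer can cancel only $nm_-/T^2$.

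So either the trace is large, or the weight grows by about $T^2$ from one layer to the next. It cannot grow at every layer once $T^{2N-2}\gg W$. A large trace at bounded gain forces a large rank, and Eq. (3) concludes. ∎

**Sharpness.** Chaining and the graded echo both solve these instances with gain at most 2 (Proposition A.1). This has two consequences.

- **Few passes.** For constant $W\ge3$ and $G\ge2$, and $n,K$ above a constant, the optimal cost on the family is $\Theta(NKn)$.
- **Small cost.** Fix $N$, $G\ge2$ and $\delta>0$, and let $n\ge CG^2N^2\log^2K$. Weight $K^{2N-2-\delta}$ forces cost $nK^{\Omega(1)}$. On the same instances, the graded echo has cost $2(Nn+1)$ at weight $K^{2N-2+o(1)}$.

## 4 Discussion

**Limitations.** The cost counts oscillators and operations, and we do not convert it into heat. Theorem 3.3 weakens as the gain grows, so it does not address machines that digitize their signals. Its instances are HSSMs but are not the particular blocks of [2], for which we prove only Theorem 3.1. We have not matched the intermediate part of the trade-off. For all $(C,K^2)$-regular instances at constant accuracy, our upper bound on the weight exponent is $6N-6$ rather than $2N-2$.

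**Related work.** Bösch et al. [8] give sufficient conditions for a device to compute its own adjoint. Dauphin and Pourcel [3] show that reversibility and self-adjointness characterize the exactness of their echo estimator. These results determine when a given experiment works. They do not bound the resources of other procedures when reciprocity fails, as it does in a stack.

The closest precedents for Eq. (3) count, by a rank, the environment modes needed to realize a *prescribed linear* map [9, 10]. Here only the final answer is prescribed, and the machine may be nonlinear. Quantum query lower bounds without inverse access [11] are related in spirit. Weak feedback as a substitute for one-way coupling appears for static networks in [12]. Theorem 3.2 is a quantitative combination of known ideas; to our knowledge, the lower bounds are new.

The calculation in Lemma A.1 is the classical one for symplectic integrators [13]. The pairing of $z$ with $\Gamma$ parallels the stationarity of Gaussian fields under self-repelling diffusions [14].

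**Future work.** The main question left is whether the factor $G^2$ can be replaced by a power of $\log G$ for machines that are correct on every instance.

**Conclusion.** For machines of bounded gain, a one-way stack requires in the worst case either a cost growing with the sequence or a weight exponential in the depth. This suggests building deep echo-trained models with reciprocal couplings from the start. For such models, Algorithm 1 is exact in the limit $\epsilon\to0$ already at $\rho=1$.

## A Supplementary material

**Summary.**

- Section A.1 proves the conservation law and Theorem 3.1.
- Section A.2 analyses the graded echo.
- Section A.3 builds the hard instances, proves Theorem 3.3, and checks that both algorithms meet its hypotheses.

### A.1 Proof of Theorem 3.1

> **Lemma A.1.** Let the potentials depend smoothly on a point $x$ of a finite-dimensional manifold. For a machine of cost $g$, the form in Eq. (2) satisfies $\operatorname{rank}d\alpha\le2g$ everywhere.

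*Proof.* At each stage of the run, the state is a smooth function of $x$. We follow the pullback by this function of the symplectic form, the sum of $d(\text{momentum})\wedge d(\text{position})$ over all oscillators. The pullback starts at zero and ends with rank at most $2M$. Controls leave it unchanged.

A call changes it by $-w\,d(\nabla V)\wedge dy$. By symmetry of the Hessians in $y$ and in $x$, this equals

$$w\sum_{j,b}\partial_{y_j}\partial_{x_b}V\,dy_j\wedge dx_b=w\,d\Big(\sum_b(\partial_{x_b}V)(y(x);x)\,dx_b\Big).$$

An intervention $\pi_j\leftarrow F$ changes it by $d(F-\pi_j)\wedge dy_j$, which has rank at most 2. The same holds for an intervention on a position. Thus $d\alpha$ equals the final pullback minus one form of rank at most 2 per intervention. ∎

> **Theorem A.1.** Fix an instance, and let $q_k^\ell(f)$ be the trajectory for the potentials $V_k^\ell-\langle f_k^\ell,q\rangle$. Consider machines indexed by $\epsilon$, of cost at most $g$, that share a list of call sites and weights covering every site. Assume that for each call to $(\ell,k)$, the derivative in $f$ of its argument $q$ at $f=0$ tends to $D_fq_k^\ell(0)$ as $\epsilon\to0$. Then the inequality of Theorem 3.1 holds.

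*Proof.* Let $w_k^\ell>0$ be the total weight at a site. At $f=0$, the form $d\alpha$ tends to

$$\Omega=-\sum_{\ell,k}w_k^\ell\,dq_k^\ell\wedge df_k^\ell.$$

Rank is lower semicontinuous, so $\operatorname{rank}\Omega\le2g$.

Since $df=A\,d\mathbf q$, we may use $d\mathbf q$ as linear coordinates. By Eq. (1), the only terms of $\Omega$ that join different layers are

$$-w_k^\ell\,dq_k^\ell\wedge\big(\nabla_{12}^2V_k^\ell\,dq_k^{\ell-1}\big),\qquad \ell,k\ge2.$$

The matrix of $\Omega$ is therefore block tridiagonal in $\ell$. Its $(\ell,\ell-1)$ block is block diagonal in $k$, with rank $\sum_{k\ge2}\operatorname{rank}\nabla_{12}^2V_k^\ell$. Delete the first block row and the last block column. What remains is block triangular with these blocks on its diagonal, so its rank is at least the sum of theirs. ∎

*Remark.* The blocks in [2] read the full-step position $(q_k^{\ell-1}+q_{k-1}^{\ell-1})/2$. The $(\ell,\ell-1)$ block is then triangular in $k$, with its diagonal halved, and the bound is unchanged.

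### A.2 Proof of Theorem 3.2

> **Theorem A.2.** Consider a $(\beta,\kappa)$-regular instance. Assume that the first two derivatives of $L$ in $\mathbf q$ have norm at most 1 with respect to $\|\cdot\|$, and that $\rho\ge12\beta^2\kappa^2$. Algorithm 1 has cost $2(Nn+P)$ and weight $2\rho^{N-1}$. As $\epsilon\to0$, its output converges to a vector within $24\beta^3\kappa^3/\rho$ of $d_\theta L$.

*Proof.* There are $Nn+P$ oscillators and as many flips. Drifts and nudges are controls. A kick consists of $N$ calls, and site $(\ell,k)$ is called twice with weight $w_\ell$. This gives the cost and the weight.

**Derivation of the limit.** The forward pass solves

$$E+R/\rho=0,\qquad R_k^\ell=\nabla_2V_k^{\ell+1}(q_k^{\ell+1},q_k^\ell,\theta),\qquad R^N=0.$$

Let $L_\rho$ be its loss. Write $\Phi_k$ for the symplectic map of the first $k$ steps, $\mathcal N_k$ for the $k$-th nudge and $\Sigma$ for the flip. Conjugation by $\Sigma$ inverts every kick, drift and nudge. The whole run is thus

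$$\Sigma\circ(\Phi_1^{-1}\mathcal N_1^{-1}\Phi_1)\circ\dots\circ(\Phi_K^{-1}\mathcal N_K^{-1}\Phi_K).$$

The $k$-th bracket is the time-$\epsilon$ flow of the Hamiltonian $-L_k\circ\Phi_k$. Hence the final value of $\pi_\theta$ is $-\epsilon\,d_\theta L_\rho+O(\epsilon^2)$.

**Derivation of the error.** Regularity gives $\|R\|,\|\partial_\theta R\|,\|\partial_\theta E\|\le\beta$ and $\|D_{\mathbf q}R\|\le2\beta$. Both $D_{\mathbf q}E$ and $\partial_\theta E$ are $2\beta$-Lipschitz in $\mathbf q$. On the ball $\|v\|\le2\beta\kappa/\rho$, consider

$$v\mapsto v-A^{-1}(E+R/\rho)(\mathbf q+v).$$

Its value at 0 has norm at most $\beta\kappa/\rho$, and its derivative has norm at most $6\beta^2\kappa^2/\rho\le1/2$. It therefore has a fixed point $v$ in the ball. The recursion is explicit, so $\mathbf q+v$ is the graded trajectory.

Let $A_\rho$ and $b_\rho$ be the derivatives of $E+R/\rho$ in $\mathbf q$ and $\theta$ at that trajectory, and let $b=\partial_\theta E(\mathbf q)$. Then $\|A_\rho-A\|\le6\beta^2\kappa/\rho$, and

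$$\|A_\rho^{-1}\|\le2\kappa,\qquad\|A_\rho^{-1}-A^{-1}\|\le12\beta^2\kappa^3/\rho,\qquad\|b_\rho-b\|\le5\beta^2\kappa/\rho.$$

The two gradients are $-DL(\mathbf q+v)A_\rho^{-1}b_\rho$ and $-DL(\mathbf q)A^{-1}b$. Changing one factor at a time bounds their difference by $(10\beta^2\kappa^2+12\beta^3\kappa^3+2\beta^2\kappa^2)/\rho$. ∎

### A.3 Proof of Theorem 3.3

#### A.3.1 Definitions & assumptions

**Parameters.** Let $p\ge4$ be the least even integer with $2^p\ge16W$, so that $p\le6\log(2W)$. Set

$$h=\min(N-1,p),\qquad r=(12W)^{1/h},\qquad T=\lceil C_0\,p^{5/2}\sqrt r\,\rceil.$$

The absolute constant $C_0\ge1$ is fixed in Step 5 below. In both cases of the minimum, $1\le r\le12W^{1/(N-1)}$.

**Auxiliary functions.** Let $\sigma(u)=2u/(1+|u|^2)$. Then $|\sigma|\le1$ and $\|D\sigma\|\le2$. For a unit vector $z$,

$$1-\langle\sigma(u),z\rangle=\frac{|u-z|^2}{1+|u|^2}.\tag{4}$$

Let $\chi(q)$ be $q$ times a fixed smooth radial cutoff, equal to 1 for $|q|\le2$ and to 0 for $|q|\ge3$. The maps $\sigma,\chi$ and their first three derivatives are bounded independently of $n$.

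Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,1/2]$ and 1 on $[3/4,\infty)$. The *gate* is $\gamma(t)=\zeta(t^p)$. It vanishes with its derivatives unless $t^p>1/2$, so

$$|\gamma^{(j)}(t)|\le Cp^jt^p\qquad(|t|\le1,\ 0\le j\le3).\tag{5}$$

For a tensor $\Gamma\in(\mathbb R^n)^{\otimes p}$, let $\|\Gamma\|_{\rm op}$ be the maximum of $\langle\Gamma,v_1\otimes\dots\otimes v_p\rangle$ over unit vectors $v_i$.

> **Definition A.1 (Towers).** A *tower* occupies $h+1$ consecutive layers, called levels $0,\dots,h$, during $2h+2$ consecutive slots of $2T$ steps, numbered from 0. Its data are unit vectors $z_0,\dots,z_h$ and tensors $\Gamma_1,\dots,\Gamma_h$.
>
> The $4T$ sites of level $a$ in slots $a$ and $2h+1-a$ are *active*. In slot $a$, set $\eta_k=T^{-2}$ on the first half and $\eta_k=-T^{-2}$ on the second. In slot $2h+1-a$, use the opposite signs. An active site of level $a\ge1$ has potential
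> $$V=-\eta_k\,\gamma(t)\,\langle z_a,\chi(q)\rangle+p^{-4}\langle\Gamma_a,\sigma(u)^{\otimes p}\rangle,\qquad t=\langle\sigma(u),z_{a-1}\rangle.$$
> We call the second term the *load*. At level 0, put $t=1$ and omit the load.

> **Definition A.2 (Hard instances).** Place
> $$J_0=\Big\lfloor\frac N{h+1}\Big\rfloor\Big\lfloor\frac K{4(h+1)T}\Big\rfloor$$
> disjoint towers in a rectangular grid, and set $V=0$ at all sites that are not active. Let $X$ be the set of all tower data with $\|\Gamma_a\|_{\rm op}\le4p$. It is a product of unit spheres and compact convex sets, with the metric induced by the Euclidean norm. Each $x\in X$ defines an *unmarked* instance.
>
> A *marked* instance adds $\mp p^{-3}\sin\theta\,\gamma(t)\langle e_1,\chi(q)\rangle$ at one active site of level $h$. We take $\theta=0$ and $L=\sum\langle e_1,q_{K+1}^\ell\rangle$, where the sum is over the layers of level $h$.

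Gain is measured on the unmarked instances. The *tube* is the set of trajectories at distance less than $1/(2\sqrt p)$ from the true one in the norm $\|\cdot\|$.

> **Lemma A.2.** All hard instances are $(C,K^2)$-regular, and the true trajectory has gain 1. In the tube, $\nabla_1V$ does not depend on $(q,u)$, and $\nabla_2V$ is the gradient of the load. A mark at time $k$ gives $d_\theta L=\pm p^{-3}(K+1-k)$.

*Proof.* Starting from rest, the forces $\eta_k$ of slot $a$ produce the velocities $T^{-2}(1,\dots,T,T-1,\dots,0)$, which sum to 1. By induction on $a$, level $a$ moves along a segment from 0 to $z_a$ in slot $a$, waits, and returns to rest at 0 in slot $2h+1-a$. Indeed, level $a-1$ sits at $z_{a-1}$ during both moves, so $t=1$. Each position is a fixed multiple, between 0 and 1, of one vector $z_a$. This gives the gain.

In the tube, Eq. (4) gives $t^p\ge(1-1/(4p))^p\ge3/4$ at active sites. So $\gamma=1$ and $\chi(q)=q$ there, which proves the claims on $\nabla_1V$ and $\nabla_2V$. Hence $A$ is the operator of free particles. This gives $\kappa\le K^2$ and the value of $d_\theta L$.

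Finally, the derivatives of orders 1 to 3 are at most $Cp^3/T^2$ for the first term of $V$, at most $Cp^{-1}\|\Gamma_a\|_{\rm op}$ for the load, and at most $C$ for the mark. ∎

#### A.3.2 Technical prerequisites

Draw all tower data independently: each $z_a$ is uniform on the sphere, and each $\Gamma_a$ has independent $\mathcal N(0,1/n)$ entries. We write $\|\cdot\|_2$ for the $L^2$ norm under this law and use three standard facts.

**(F1)** Every Lipschitz function $F$ of the data satisfies $\operatorname{Var}F\le\mathbb E|\nabla F|^2/(n-1)$. This is the tensorized Poincaré inequality [15], since the factors have spectral gaps $n-1$ and $n$.

**(F2)** $\mathbb P(\|\Gamma_a\|_{\rm op}\ge4p)\le2e^{-np^2}$. As in [16], take a $1/(2p)$-net of the sphere with at most $(1+4p)^n\le e^{np}$ points. The norm is at most twice the maximum over $p$-tuples from the net. Each of these at most $e^{np^2}$ values reaches $2p$ in absolute value with probability at most $2e^{-2np^2}$.

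**(F3)** Every square matrix satisfies $|\operatorname{tr}B|\le\sqrt{\operatorname{rank}B}\,\|B\|_F$. By Cauchy–Schwarz, a random matrix satisfies $(\mathbb E\operatorname{tr}B)^2\le\mathbb E[\operatorname{rank}B]\;\mathbb E\|B\|_F^2$.

#### A.3.3 Main result

> **Theorem A.3.** There is an absolute constant $C$ such that the following holds. Let $N\ge2$, $W,G\ge1$, $\Lambda=W^{1/(2N-2)}\log^8(2W)$, $K\ge C\Lambda$ and $n\ge CG^2\log^2(2W)$. Choose at random among finitely many machines, each of cost at most $g$, weight at most $W$ and gain at most $G$ on $X$. Suppose that on every marked instance the output has the sign of $d_\theta L$ with probability at least $2/3$. Then $g\ge NKn/(CG^2\Lambda)$.

*Proof.* Draw $x$ as above. Let $\Pi x\in X$ be obtained by projecting each tensor onto the convex set $\{\|\Gamma\|_{\rm op}\le4p\}$. We run the machine on the unmarked instance $\Pi x$. The arguments $(q_i,u_i)$ of each call are then $G$-Lipschitz in $x$ for the geodesic distance. All derivatives below exist almost everywhere.

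In a given tower, let $I_a$ be the set of calls to active sites of level $a$. For $i\in I_a$, put $t_i=\langle\sigma(u_i),z_{a-1}\rangle$, or $t_i=1$ if $a=0$. Then $|t_i|\le1$ and $|\nabla t_i|\le3G$. Define

$$m_a=\frac1T\sum_{i\in I_a}w_it_i^p.$$

The calls in $I_a$ have total weight at most $4TW$. Also $0\le t^{p-2}\le4t^p+2^{2-p}$, as one sees by comparing $|t|$ with $1/2$. Hence

$$0\le m_a\le4W,\qquad\frac1T\sum_{i\in I_a}w_it_i^{p-2}\le4m_a+1.\tag{6}$$

**Step 1: the top levels must be visited.** Call an active site of level $h$ *visited* if some call to it has $t_i^p>1/2$. If it is not visited, a mark at this site changes no operation of the run, so the machine is right on at most one of the two marks. The two success probabilities sum to at least $4/3$. Thus, for every $x$, each such site is visited with probability at least $1/3$.

By averaging, fix one machine that visits at least a third of these sites in expectation over $x$. In at least $J_0/6$ towers, the expected visited fraction is at least $1/6$. Since all weights are at least 1, these towers have $\mathbb Em_h\ge1/3$.

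**Step 2: one interface per tower.** Consider such a tower. If $\mathbb Em_{a-1}>r\,\mathbb Em_a$ held for all $a\ge1$, we would get $\mathbb Em_0>r^h/3=4W$, contradicting Eq. (6). Choose the largest $a$ with $\mathbb Em_{a-1}\le r\,\mathbb Em_a$. By maximality, $\mathbb Em_a\ge\mathbb Em_h\ge1/3$.

The range $[1/3,4W]$ is covered by $p$ intervals $[\mu,2\mu]$ with $\mu\ge1/3$. We can therefore keep $J\ge J_0/(6p)$ towers whose chosen $\mathbb Em_a$ lies in the same interval $[\mu,2\mu]$. In the $j$-th of them, write

$$z^j=z_{a-1},\qquad\Gamma^j=\Gamma_a,\qquad m_+^j=m_a,\qquad m_-^j=m_{a-1}.$$

**Step 3: second moments.** At any level, Eq. (6) gives $|\nabla m_a|\le3Gp(4m_a+1)\le12Gp(m_a+1)$. We may assume $n-1\ge288G^2p^2$. Then (F1) gives $\operatorname{Var}(m_a+1)\le\frac12\mathbb E(m_a+1)^2$, so $\|m_a+1\|_2\le\sqrt2\,(\mathbb Em_a+1)$. Consequently,

$$\|m_+^j+1\|_2\le C\mu,\qquad\|m_-^j\|_2\le Cr\mu.\tag{7}$$

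**Step 4: a matrix of low rank.** In tower $j$, with $a$ as chosen in Step 2, define

$$S_j=\frac1T\sum_{i\in I_a}w_i\,\sigma(u_i)^{\otimes p},$$

$$F_j=-\frac1T\sum_{i\in I_{a-1}}w_i\eta_i\gamma(t_i)\chi(q_i)-\frac1T\sum_{i\in I_a}w_i\eta_i\gamma'(t_i)\langle z_a,\chi(q_i)\rangle\sigma(u_i),$$

where $\eta_i=\pm T^{-2}$ is the coefficient of the site called. These functions are bounded and Lipschitz. By Eq. (5),

$$|F_j|\le\frac{Cp}{T^2}(m_-^j+m_+^j),\qquad\|DF_j\|\le\frac{CGp^2}{T^2}(m_-^j+m_+^j).$$

Using Eq. (7) and $T^2\ge C_0^2p^5r$, we obtain, with $C$ independent of $C_0$,

$$\|F_j\|_2\le CC_0^{-2}p^{-4}\mu,\qquad\big\|\,\|DF_j\|\,\big\|_2\le CGp^{-3}\mu.\tag{8}$$

On $X$, Eq. (2) reads

$$\alpha/T=\sum_j\Big(\langle F_j,dz^j\rangle+p^{-4}\langle S_j,d\Gamma^j\rangle\Big)+\text{terms in the differentials of the other data}.$$

Let $Y_j$ be the derivative of $z\mapsto z^{\otimes p}$ at $z^j$, restricted to the tangent space $(z^j)^\perp$. The $p$ terms of $Y_jv$ are orthogonal, so $|Y_jv|=\sqrt p\,|v|$. For $v,v'\in\bigoplus_j(z^j)^\perp$, regard $v$ as a variation of the vectors $z^j$, and $Yv'=(Y_jv_j')_j$ as a variation of the tensors $\Gamma^j$. Define

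$$B'(v,v')=\sum_j\langle DS_j[v],Y_jv_j'\rangle,\qquad B''(v,v')=\sum_j\langle DF_j[Yv'],v_j\rangle,$$

and $B=p^{-4}B'-B''$. This is a square matrix of size $J(n-1)$.

Suppose that $v'$ is supported on towers with $\|\Gamma^j\|_{\rm op}<4p$. Then $\Pi$ acts as the identity on the variations $v$ and $Yv'$, so $B(v,v')=T^{-1}d\alpha_{\Pi x}(v,Yv')$. By Lemma A.1, applied to the family with unrestricted tensors, these columns of $B$ have rank at most $2g$. Counting the other columns with (F2) gives

$$\mathbb E\operatorname{rank}B\le2g+2Jn\,e^{-np^2}.\tag{9}$$

**Step 5: its trace is large.** Fix $j$, drop it from the notation, and let $e$ range over an orthonormal basis of $z^\perp$. Integration by parts on the sphere, with Laplacian $\Delta$, gives

$$\mathbb E\sum_e\langle D_zS[e],Ye\rangle=-\mathbb E\langle S,\Delta z^{\otimes p}\rangle.$$

For any fixed vector $s$, with $t=\langle s,z\rangle$, the formula for the spherical Laplacian of a homogeneous polynomial gives

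$$-\langle s^{\otimes p},\Delta z^{\otimes p}\rangle=p(n+p-2)\,t^p-p(p-1)|s|^2t^{p-2}.$$

Apply this pointwise with $s=\sigma(u_i)$ and use Eq. (6). For $n\ge12p$, the $j$-th diagonal block of $B'$ has expected trace at least

$$p\big((n-3p)\,\mathbb Em_+-p\big)\ge p(n-6p)\mu\ge pn\mu/2.$$

For $B''$, Gaussian integration by parts in $\Gamma$ gives

$$\mathbb E\sum_e\langle D_\Gamma F[Ye],e\rangle=n\,\mathbb E\langle F,Y^\top\Gamma\rangle.$$

We have $\mathbb E|Y^\top\Gamma|^2=p(n-1)/n\le p$. By Eq. (8), the last display is at most $CC_0^{-2}np^{-7/2}\mu$ in absolute value. Fix $C_0$ so that this is at most $np^{-3}\mu/4$. Summing over $j$,

$$\mathbb E\operatorname{tr}B\ge Jn\mu/(4p^3).\tag{10}$$

**Step 6: its Frobenius norm is small.** We have $\langle s^{\otimes p},Y_jv_j'\rangle=p\langle s,z^j\rangle^{p-1}\langle s,v_j'\rangle$. Differentiate in $s$ at $s=\sigma(u_i)$, whose variation along $v$ has norm at most $2G|v|$. With Eq. (6), this gives

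$$|\langle DS_j[v],Y_jv_j'\rangle|\le2Gp^2(4m_+^j+1)\,|v|\,|v_j'|.$$

This bounds the operator norm of the $j$-th column block of $B'$, which has $n-1$ columns. The $j$-th row block of $B''$ has $n-1$ rows and operator norm at most $\sqrt p\,\|DF_j\|$. The squared Frobenius norm of each block is at most $n$ times its squared operator norm. Eqs. (7) and (8) therefore give

$$\mathbb E\|B\|_F^2\le CJn\,G^2\mu^2/p^4.\tag{11}$$

**Step 7: conclusion.** By (F3) and Eqs. (10) and (11),

$$\mathbb E\operatorname{rank}B\ge\frac{cJn}{G^2p^2}.$$

Since $n\ge CG^2p^2$, the last term of Eq. (9) is at most half of this quantity. Hence $g\ge cJn/(G^2p^2)\ge cJ_0n/(G^2p^3)$.

The assumption on $K$ gives $K\ge4(h+1)T$, so

$$J_0\ge\frac{NK}{16(h+1)^2T}\ge\frac{cNK}{p^{9/2}\sqrt r}.$$

Finally, $p^{15/2}\sqrt r\le C\Lambda$, which yields $g\ge NKn/(CG^2\Lambda)$. ∎

#### A.3.4 Matching algorithms

> **Proposition A.1.** For small enough $\epsilon$, both RHEL chaining and the graded echo with $\rho\ge C\sqrt p\,K^2$ have gain at most 2 on $X$ and return the correct sign on every marked instance.

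*Proof.* For both algorithms, the call arguments are smooth in $(x,\epsilon)$. The output is $\epsilon^{-1}$ times a smooth function that vanishes at $\epsilon=0$. Since $X$ is compact and there are finitely many marks, it suffices to show that the gain at $\epsilon=0$ is below 2 and that the limiting output is $d_\theta L$.

At $\epsilon=0$, chaining calls the true trajectory, which has gain 1. Its limiting output is linear in the loss, so applying [2, Theorem 3.3] to each term of $L$ shows that this output is $d_\theta L$.

For the graded echo, let $v$ be the deviation from the true trajectory. While the graded trajectory stays in the tube, Lemma A.2 gives

$$v_{k+1}^\ell-2v_k^\ell+v_{k-1}^\ell=-R_k^\ell/\rho.$$

Induction on $k$ yields $\|v\|\le CK^2/\rho<1/(2\sqrt p)$, so it never leaves the tube.

There, $R_k^\ell$ depends only on the position of layer $\ell$ and on at most one tensor, with derivatives bounded by $C$. A variation $\dot x$ thus produces a variation $\dot v$ with

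$$\|\dot v\|\le CK^2\rho^{-1}\big(|\dot x|+\|\dot v\|\big).$$

Hence $\|\dot v\|\le|\dot x|/2$, and the gain is at most $1+1/\sqrt2<2$.

No load acts on a layer of level $h$. For $\theta$ near zero, these layers therefore follow their true trajectories exactly. The loss reads only these layers, so $d_\theta L_\rho=d_\theta L$. By the first part of the proof of Theorem A.2, this is the limiting output. ∎

For fixed $N$ and a family built with $W\le K^{2N-2}$, we have $p=O(\log K)$. The graded echo then has weight $2(C\sqrt p\,K^2)^{N-1}=K^{2N-2+o(1)}$, as claimed in Section 3.3.
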